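# Convergence of Diffusion Policy via the Chain Rule for Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion policy draws actions by running a discretized reverse diffusion with a learned score. The main theorem of Yang et al. (2023) bounds the KL divergence from this sampler to the input policy, uniformly in the horizon. We show that the theorem is false as printed: the score error needs an exponential moment of order at least $2/\nu$, and the log-Sobolev constant $\nu$ must be capped. With an order proportional to $1/\nu$ and the normalization $\nu\le 1\le L_s,L_p$, we prove the printed inequality with its printed constants, under a weaker step-size condition. Our proof treats each sampler step by two applications of the chain rule and one coupling. It needs no interpolating SDE and no Fokker–Planck equation for the sampler. One further lemma makes the discretization error linear in the Lipschitz constant $L_s$ of the estimator, where the closest earlier bound is quadratic.

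## 1 Introduction

Diffusion models are attractive as policies in reinforcement learning because they can represent multimodal action distributions. Yang et al. (2023, Theorem 4.3) support this with a bound on $\mathrm{KL}(\hat\pi_K\|\pi)$, where $\pi$ is the input policy and $\hat\pi_K$ is the law of the generated action.

Their argument, like that of Yang and Wibisono (2022), embeds each step in an SDE and derives a conditional Fokker–Planck equation. It then differentiates the KL divergence between two moving laws and integrates the resulting inequality. Two questions arise. In what form is the bound true? Can it be proved directly for the discrete sampler?

### 1.1 Our Main Work

**Correcting the Statement.** The printed theorem fails even when $\pi$ is the standard Gaussian on the line, so it cannot be proved as it stands. Proposition 3.1 shows which changes are forced.

**Convergence Analysis in Discrete Time.** We expand the KL divergence of two consecutive actions by the chain rule in both orders. One order gives the local error and the other gives the contraction. Two short lemmas (C.2 and C.3) and a summation then give a bound of the form obtained by Yang and Wibisono, with discretization error of order $pL_s^2h$.

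**Recovering the Printed Discretization Error.** The printed error is of order $pL_sh$, but its derivation omits a term of order $pL_s^2h$. We show that this term telescopes, so the printed error is valid after all.

### 1.2 Paper Organization

Section 2 defines the sampler, Section 3 examines the printed theorem, and Section 4 states the corrected one. Section 5 discusses related work. The proof is in Appendices C, D and E.1, after standard material in Appendices A and B.

## 2 Diffusion Policy

The state is fixed throughout and omitted from the notation. Thus $\pi$ is a positive density on $\mathbb R^p$. We write $\gamma=\mathcal N(0,I)$.

**Forward Process.** Let $\bar\pi_t$ be the law of $e^{-t}a+\sqrt{1-e^{-2t}}\,z$, where $a\sim\pi$ and $z\sim\gamma$ are independent.

**Reverse Process.** For a horizon $T$, the exact reverse process has marginals $\tilde\pi_t=\bar\pi_{T-t}$.

**Exponential Integrator Discretization.** Let $h=T/K$ and $t_k=kh$, and let $\hat S_k$ be the score estimator used at step $k$. The sampler starts from $\hat a_0\sim\gamma$ and iterates

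$$
\hat a_{k+1}=e^h\hat a_k+2(e^h-1)\hat S_k(\hat a_k)+\sqrt{e^{2h}-1}\,z_k, \tag{1}
$$

with independent $z_k\sim\gamma$. The law of $\hat a_k$ is $\hat\pi_k$.

Iteration (1) is the exact solution of the defining SDE (8) of Yang et al. (2023). Their display (9) has an extra term $(e^h-1)\hat a_k$. This is a misprint: with it, the sampler diverges for $\pi=\gamma$ even when the score is exact.

**Score Matching Error.** For $\lambda>0$, let

$$
\epsilon_\lambda=\sup_{0\le k<K}\ \sup_{t\in[t_k,t_{k+1}]}\ \log\mathbb E_{\tilde\pi_t}\exp\big(\lambda|\hat S_k-\nabla\log\tilde\pi_t|^2\big).
$$

The quantity $\epsilon_{\rm score}$ of Yang et al. is $\epsilon_1$.

**Assumption 2.1 (Lipschitz Scores).** Each $\hat S_k$ is $L_s$-Lipschitz, and $\nabla\log\pi$ is $L_p$-Lipschitz.

**Assumption 2.2 ($\nu$-LSI).** Every density $\rho$ satisfies $\mathrm{KL}(\rho\|\pi)\le\frac1{2\nu}\mathrm{FI}(\rho\|\pi)$, where $\mathrm{FI}(\rho\|\pi)=\mathbb E_\rho|\nabla\log(\rho/\pi)|^2$.

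## 3 Motivation: A View from Gaussian Policies

Theorem 4.3 of Yang et al. (2023) makes these two assumptions and requires

$$
h\le\min\Big\{\tau_0,\ \mathtt T_0,\ \frac1{12L_s},\ \frac1\nu\Big\},\qquad \tau_0e^{\tau_0}=\frac{\sqrt{5\nu}}{96L_sL_p}, \tag{2}
$$

where $\mathtt T_0>0$ depends only on $L_p$. Its conclusion is the case $\lambda=1$ of

$$
\mathrm{KL}(\hat\pi_K\|\pi)\le e^{-\frac94\nu T}\,\mathrm{KL}(\gamma\|\pi)+64pL_s\sqrt{5/\nu}\;h+\frac{20}3\epsilon_\lambda. \tag{3}
$$

**Proposition 3.1.** *In each of the following cases, some Gaussian policy on $\mathbb R$ and some affine estimators satisfy Assumptions 2.1–2.2 and (2), but violate (3).*

1. *$\lambda=\nu=L_s=L_p=1$. No other choice of positive numerical constants in (3) repairs this case.*
2. *Any $\nu\le1$ and any $\lambda<2/\nu$, with $L_s=L_p=1$.*
3. *Any $\nu>16/9$ and any $\lambda>0$.*

For the first case, take $\pi=\gamma$ and $\hat S_k(a)=-a/2$. Then $\epsilon_1=\log\mathbb E e^{z^2/4}=\frac12\log2$, and (1) is the random walk $\hat a_{k+1}=\hat a_k+\sqrt{e^{2h}-1}\,z_k$. Fix $h$ and let $K\to\infty$. The left side of (3) tends to infinity, while the right side stays constant. The other two cases are proved in Appendix E.2.

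The printed proof has gaps at three places in its Appendix D:

- The Donsker–Varadhan inequality is applied to a multiple $\beta_t$ of the squared error, but $\beta_t$ then disappears from the exponent.
- The term $36pt(1+t)L_s^2$ of Lemma D.7 there is dropped.
- The identity $\mathbb E|\hat a_0|^2=p$ is carried over to later steps.

## 4 Convergence Analysis of Diffusion Policy

Put $\Lambda(t)=1-\nu+\nu e^{2t}$ and $\ell=4+\log(1/\nu)$.

**Theorem 4.1 (Corrected Finite-time Bound).** *There is an absolute constant $C_0$ with the following property. Let Assumptions 2.1–2.2 hold with $\nu\le1\le L_s,L_p$. If $h\le1/(42L_sL_p)$ and $\lambda\ge C_0/\nu$, then*

$$
\mathrm{KL}(\hat\pi_K\|\pi)\le
\underbrace{\Lambda(T)^{-5/4}\,\mathrm{KL}(\gamma\|\pi)}_{\text{initialization}}
+\underbrace{3.5\,\ell\,pL_s\min\{L_s,10\}\,h}_{\text{discretization}}
+\underbrace{\frac{C_0\ell}{\lambda}\,\epsilon_\lambda}_{\text{score matching}}. \tag{4}
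$$

*In particular, for such $\nu,L_s,L_p,\lambda$, condition (2) implies (3).*

The statement departs from the printed one in three ways.

- The order $\lambda=1$ becomes $C_0/\nu$. By Proposition 3.1 this is necessary up to the value of $C_0$. Our $C_0$ is large, and we have not optimized it.
- We take $\nu\le1$. Some cap is necessary, but we do not decide whether (3) survives for $1<\nu\le16/9$.
- We take $L_s,L_p\ge1$. This is a convention, and we do not claim that it is necessary.

The last two conditions exclude no policy or estimator, since one may always decrease $\nu$ and increase $L_s$ and $L_p$.

To reach accuracy $\varepsilon$, it suffices to take $T\ge\frac12\log\frac1\nu+\frac25\log\frac{3\mathrm{KL}(\gamma\|\pi)}\varepsilon$, an admissible $h\le\varepsilon/(105\,\ell pL_s)$, and an estimator with $\epsilon_\lambda\le\varepsilon/12$.

## 5 Related Work

### 5.1 Bounds for Diffusion Samplers

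The closest result, and the simplest earlier proof we know, is Theorem 4 of Yang and Wibisono (2022). For $\nu<1/2$ and $h\le1/(96L_sL_p)$, it has initialization error of order $\nu^{-5/4}e^{-5T/2}\mathrm{KL}(\gamma\|\pi)$ and discretization error of order $pL_s^2h\log(1/\nu)$. Its exponential moment has order $65/(6\nu_t)$, with $\nu_t$ as in Lemma B.1. That numerical constant is much smaller than our $C_0$. The proof extends the interpolation method of Vempala and Wibisono (2019).

We take three ingredients from Yang and Wibisono: the Donsker–Varadhan treatment of the score error, the time-dependent LSI constant, and the initialization bound. What we replace is the analysis of a sampler step.

Schaeffer et al. (2025) study the same divergence in continuous time. Giapitzakis et al. (2026) bound total variation for the continuous sampler under a Poincaré inequality. Cao et al. (2026) and Zhou (2026) give other examples in which a small score error does not ensure accurate sampling.

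### 5.2 Sources of the Techniques

Reeves and Pfister (2025) analyze diffusion sampling by a discrete chain rule, for path laws and in the opposite direction of KL. Chen et al. (2022) show that the exact reverse kernel contracts KL under an LSI.

Our bound on the local error is in the spirit of the HWI inequality (Otto and Villani, 2000). Lemma B.2 is a variant of a lemma of Chewi et al. (2022), and Lemma B.1(2) is folklore.

The idea that increments of the score telescope along the exact reverse process comes from Conforti et al. (2023); see also Benton et al. (2024). To use it under the law of the sampler, we replace the squared score by the gap between a log-density and its Moreau envelope.

## 6 Conclusion

The finite-time bound for diffusion policy is false as printed. It holds with the printed constants when the score error is measured at order $C_0/\nu$ and $\nu\le1\le L_s,L_p$. The contraction behind it is already visible in the chain rule for a single step.

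## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
- Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- S. Chewi, M. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. COLT, 2022.
- G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.
- G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
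- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
- G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
- B. P. Schaeffer, R. M. S. Rosa, G. Valle. The effect of stochasticity in score-based diffusion sampling: a KL divergence analysis. arXiv:2506.11378, 2025.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
- S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- K. Y. Yang, A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512, 2022 (numbering of the revised version).
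- L. Yang, Z. Huang, F. Lei, Y. Zhong, Y. Yang, C. Fang, S. Wen, B. Zhou, Z. Lin. Policy representation via diffusion probability model for reinforcement learning. arXiv:2305.13122, 2023.
- Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## A Review on Notations and Standard Facts

We write $|\cdot|$ for the Euclidean norm, $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector $U$, and $\mathbb E_X=\mathbb E[\,\cdot\mid X]$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

Besides the chain rule and data processing for KL, we use four classical facts.

**(F1) Donsker–Varadhan.** For $f\in L^1(\rho)$, we have $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\mu)+\log\mathbb E_\mu e^f$.

**(F2) Gaussian inequalities** (Talagrand, 1996; Gross, 1975). If $Q$ is Gaussian with covariance $\eta I$, then
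$$\frac1{2\eta}W_2^2(\rho,Q)\le\mathrm{KL}(\rho\|Q)\le\frac\eta2\mathrm{FI}(\rho\|Q).$$
The Wasserstein distance $W_2$ is at least the distance between the means.

**(F3) Tweedie's formula.** If $Y=U+\sqrt\eta Z$, with $Z\sim\gamma$ independent of $U$, then the density $\rho$ of $Y$ satisfies $\nabla\log\rho(Y)=-\mathbb E[Z\mid Y]/\sqrt\eta$.

**(F4) Stability of LSI** (Bakry et al., 2014, Chapter 5). A product of $1$-LSI laws is $1$-LSI, and an $L$-Lipschitz image of a $1$-LSI law is $L^{-2}$-LSI. An LSI implies finite moments of all orders.

## B Auxiliary Results

**Integrability.** Let $t>0$. Then $\bar\pi_t(x)=c_t\,\mathbb E\exp\big(-\frac{|x-e^{-t}a|^2}{2(1-e^{-2t})}\big)$, so Jensen's inequality shows that $|\log\bar\pi_t|$ grows at most quadratically. Given the noised value $x$, the noise $z$ satisfies $\mathbb E[e^{|z|^2/2}\mid x]=c_t/\bar\pi_t(x)$. Hence $\mathbb E[|z|^2\mid x]$ also grows at most quadratically.

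Derivatives of $\log\bar\pi_t$ are given by conditional moments of $z$. So its gradient grows at most linearly, and its Hessian and time derivative at most quadratically, locally uniformly in $t>0$. At $t=0$, Assumption 2.1 bounds the growth of $\log\pi$ and its gradient. The iterates (1) have finite moments of all orders. These bounds justify the integrals and differentiations below.

**Lemma B.1 (Forward Process).** *Let $\nu\le1\le L_p$, and put $\nu_t=\nu e^{2t}/\Lambda(t)$, which is nondecreasing with values in $[\nu,1]$. Then:*

1. *$\bar\pi_t$ is $\nu_t$-LSI.*
2. *$\log\bar\pi_t+\frac{L_p}2|\cdot|^2$ is convex.*
3. *$\mathrm{KL}(\gamma\|\bar\pi_T)\le\mathrm{KL}(\gamma\|\pi)/\Lambda(T)$.*

*Proof.* (1) The pair $(\sqrt\nu a,z)$ is $1$-LSI. The law $\bar\pi_t$ is its image under a linear map of squared norm $e^{-2t}/\nu+1-e^{-2t}=1/\nu_t$.

(2) Write $\pi=f\cdot\mathcal N(0,I/L_p)$, where $f$ is log-convex. Gaussian conditioning gives
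$$\bar\pi_t(x)=\mathcal N(x;0,\sigma^2I)\,\mathbb Ef(bx+b'z)$$
for some scalars $b,b'$, with $\sigma^2=e^{-2t}/L_p+1-e^{-2t}\ge1/L_p$. An average of log-convex functions is log-convex, by Hölder's inequality.

(3) The ratio $f_t=\bar\pi_t/\gamma$ solves $\partial_tf_t=\Delta f_t-\langle x,\nabla f_t\rangle$. Gaussian integration by parts and (1) give
$$
\frac{d}{dt}\mathrm{KL}(\gamma\|\bar\pi_t)=-\mathbb E_\gamma\frac{\partial_tf_t}{f_t}=-\mathrm{FI}(\gamma\|\bar\pi_t)\le-2\nu_t\,\mathrm{KL}(\gamma\|\bar\pi_t).
$$
Since $2\nu_t=(\log\Lambda)'$, the product $\Lambda(t)\mathrm{KL}(\gamma\|\bar\pi_t)$ is nonincreasing for $t>0$. By data processing it is at most $\Lambda(t)\mathrm{KL}(\gamma\|\pi)$. Let $t\downarrow0$. ∎

**Lemma B.2.** *Let $Y,U,\rho$ be as in (F3), with $\|U\|<\infty$. Suppose a vector field $f$ of linear growth satisfies $\langle f(y)-f(y'),y-y'\rangle\ge-L|y-y'|^2$ for all $y,y'$. Then*
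$$\|f(Y)\|^2\le\|(f-\nabla\log\rho)(Y)\|^2+2pL.$$

*Proof.* By (F3), $\mathbb E\langle f(Y),\nabla\log\rho(Y)\rangle=-\mathbb E\langle f(Y)-f(U),Z\rangle/\sqrt\eta\le pL$. Expand the square. ∎

## C KL Divergence Along One Step of Diffusion Policy

We work under the hypotheses of Theorem 4.1 and may assume $\epsilon_\lambda<\infty$. Put $\eta=e^{2h}-1$. The step-size condition gives
$$\eta\le2.05h,\qquad \eta L_sL_p\le\tfrac1{20}.$$
Let $\mu_k=\tilde\pi_{t_k}$, $u_k=\log\mu_k$, $s_k=\nabla u_k$ and $H_k=\mathrm{KL}(\hat\pi_k\|\mu_k)$. For a fixed step $k$, write
$$
J=\mathrm{FI}(\hat\pi_{k+1}\|\mu_{k+1}),\qquad \mathcal E^2=\frac{H_k+H_{k+1}+\epsilon_\lambda}\lambda .
$$

**Proposition C.1.** *Every step satisfies*
$$
H_{k+1}+0.14\,\eta J\le H_k+1.1(\psi_{k+1}-\psi_k+\eta\beta)+C\eta\mathcal E^2 \tag{5}
$$
*with either of the following choices:*

*(a) $\beta=1.5\,p\eta L_s^2$ and $\psi_k\equiv0$;*

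*(b) if $L_s\ge10$, $\beta=10\,p\eta L_s$ and a sequence with $0\le\psi_k\le8\,p\eta L_s$.*

We prove (a) here. Part (b), which is needed only for the linear dependence on $L_s$, is proved in Appendix E.1.

### C.1 Coupling with the Exact Reverse Step

Abbreviate $X=\hat a_k$, $Y=\hat a_{k+1}$, $S=\hat S_k$, $u=u_{k+1}$ and $s=s_{k+1}$. Then (1) reads
$$
Y=e^hX+\eta v+\sqrt\eta Z,\qquad v=\frac{2S(X)}{e^h+1}.
$$
Let $Q_X$ be the Gaussian law of $Y$ given $X$. The forward kernel $F_y$ is the law of $e^{-h}(y+\sqrt\eta Z)$, and it carries $\mu_{k+1}$ to $\mu_k$. The exact reverse kernel $R_x$ is defined by Bayes' rule:
$$
\mu_k(x)R_x(y)=\mu_{k+1}(y)F_y(x),\qquad\text{so}\qquad R_x(y)\propto e^{u(y)-|y-e^hx|^2/2\eta}.
$$
Given $X$, let $Y'\sim R_X$ be $W_2$-optimally coupled with $Y$. Such couplings can be chosen measurably in $X$ (Villani, 2009, Corollary 5.22). The conditional-moment argument of Appendix B gives $\|Y'\|<\infty$. The local error will be measured by
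$$
G=\max\{\|v-s(Y)\|,\ \|v-s(Y')\|\}.
$$

We record three facts. First, by Lemma B.1(2),
$$
u(y')-u(y)\le\langle s(y'),y'-y\rangle+\tfrac{L_p}2|y'-y|^2. \tag{6}
$$
Second, $\mu_k(x)=e^{ph}\big(\mu_{k+1}*\mathcal N(0,\eta I)\big)(e^hx)$. Differentiating gives
$$
\mathbb E_X\,s(Y')=e^{-h}s_k(X). \tag{7}
$$
Third, data processing gives $\mathrm{KL}(\mathrm{Law}(Y')\|\mu_{k+1})\le H_k$. So (F1) yields
$$
\|(S-s_k)(X)\|,\quad\|(S-s)(Y)\|,\quad\|(S-s)(Y')\|\ \le\ \mathcal E. \tag{8}
$$

### C.2 Auxiliary Results for One Step

**Lemma C.2.** *We have $\|Y'-Y\|\le\eta G$ and*
$$H_{k+1}+\tfrac\eta4J\le H_k+1.1\,\eta G^2.$$

*Proof.* Compare the law of $(X,Y)$ with $\mu_k(x)R_x(y)=\mu_{k+1}(y)F_y(x)$. The chain rule, applied in both orders, gives
$$
H_{k+1}+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Y)\,\|\,F_Y\big)=H_k+\mathbb E\,\mathrm{KL}(Q_X\|R_X). \tag{9}
$$

*Left side.* Under $F_y$, the variable $e^hx$ has law $\mathcal N(y,\eta I)$. By (F3),
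$$\mathbb E[e^hX\mid Y]-Y=\eta\big(\nabla\log\hat\pi_{k+1}(Y)-\mathbb E[v\mid Y]\big).$$
Comparing means in (F2), the expectation on the left of (9) is at least
$$
\frac\eta2\Big\|\nabla\log\frac{\hat\pi_{k+1}}{\mu_{k+1}}(Y)-\mathbb E[v-s(Y)\mid Y]\Big\|^2\ge\frac\eta4J-\frac\eta2G^2.
$$

*Right side.* Up to a term independent of $y$, $\log(R_X/Q_X)(y)$ equals $u(y)-\langle v,y\rangle$. With $W=\|Y'-Y\|$, (F2) therefore gives
$$
\frac{W^2}{2\eta}\le\mathbb E\,\mathrm{KL}(R_X\|Q_X)\le\frac\eta2G^2,
$$
so $W\le\eta G$. The same formula and (6) give
$$
\mathbb E\big[\mathrm{KL}(Q_X\|R_X)+\mathrm{KL}(R_X\|Q_X)\big]=\mathbb E\big[u(Y')-u(Y)-\langle v,Y'-Y\rangle\big]\le GW+\frac{L_p}2W^2.
$$
Hence
$$\mathbb E\,\mathrm{KL}(Q_X\|R_X)\le GW-\frac{W^2}{2\eta}+\frac{L_p}2W^2\le\frac\eta2(1+\eta L_p)G^2.$$
Insert both estimates in (9). ∎

**Lemma C.3.** *Let $V=\|S(Y)-\mathbb E_XS(Y)\|$ and $r=\frac\eta4\|s(Y)\|+3\mathcal E$. Then $G\le\frac{16}{15}(V+r)$.*

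*Proof.* Put $\delta=v-\mathbb E_Xs(Y')$, $\Delta=s(Y')-S(Y)$ and $\Xi=S(Y)-\mathbb E_XS(Y)$. Then
$$
v-s(Y')=\delta-\Xi-(\Delta-\mathbb E_X\Delta),\qquad v-s(Y)=\delta-\Xi+\mathbb E_X\Delta+(S-s)(Y).
$$
Thus $G\le\|\delta\|+V+\|\Delta\|+\mathcal E$. By (8) and Lemma C.2,
$$
\|\Delta\|\le\mathcal E+L_s\|Y'-Y\|\le\mathcal E+G/20. \tag{10}
$$
By (7), $\delta=e^{-h}(S-s_k)(X)+\frac{1-e^{-h}}2v$. Hence $\|\delta\|\le\mathcal E+\frac\eta4(G+\|s(Y)\|)$. Altogether, $G\le V+r+(\frac1{20}+\frac1{80})G$. ∎

### C.3 Proof of Proposition C.1(a)

The vector $Y-\sqrt\eta Z$ is a function of $X$, so
$$V\le\|S(Y)-S(Y-\sqrt\eta Z)\|\le L_s\sqrt{p\eta}.$$
Lemma B.2 gives $\|s(Y)\|^2\le J+2pL_p$, and hence $r\le\sqrt J/80+0.08\sqrt{p\eta}+3\mathcal E$. By Lemma C.3,
$$G\le1.16\,L_s\sqrt{p\eta}+\sqrt J/75+3.2\,\mathcal E.$$
Since $\frac{1.16^2}{1.5}+\frac{25}{75^2}+\frac{3.2^2}{110}<1$, the Cauchy–Schwarz inequality gives
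$$
G^2\le1.5\,p\eta L_s^2+J/25+110\,\mathcal E^2. \tag{11}
$$
Lemma C.2 now gives (5). ∎

## D Proof of Theorem 4.1

Take $C_0\ge100C$, where $C$ is the constant in (5). Put $\theta_k=\eta\,\nu_{T-t_{k+1}}$. This sequence is nonincreasing, and
$$1+\theta_k=\Lambda(T-t_k)/\Lambda(T-t_{k+1}).$$
Lemma B.1(1) gives $\eta J\ge2\theta_kH_{k+1}$, and the choice of $\lambda$ gives $C\eta/\lambda\le\theta_k/100$. So (5) implies
$$
(1+0.27\theta_k)H_{k+1}\le(1+0.01\theta_k)H_k+1.1(\psi_{k+1}-\psi_k)+\eta\beta',
$$
where $\beta'=1.1\beta+C_0\epsilon_\lambda/(100\lambda)$.

Let $\omega_k=\Lambda(T-t_k)^{-1/4}$, and multiply by $\omega_k'=\omega_k/(1+0.01\theta_k)$. Since $(1+\theta)^{1/4}(1+0.01\theta)\le1+0.27\theta$ on $[0,1]$, we obtain
$$
\omega_{k+1}H_{k+1}\le\omega_kH_k+1.1\,\omega_k'(\psi_{k+1}-\psi_k)+\omega_k\eta\beta'.
$$
Now sum over $k$. The weights $\omega_k'\in[0,1]$ are nondecreasing and $\psi_k\ge0$, so summation by parts gives $\sum_k\omega_k'(\psi_{k+1}-\psi_k)\le\psi_K$. Also,
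$$
h\sum_{k<K}\omega_k\le\int_0^\infty\min\{1,(\nu e^{2t})^{-1/4}\}\,dt=\frac\ell2 .
$$
We have $\omega_K=1$ and $H_K=\mathrm{KL}(\hat\pi_K\|\pi)$, and Lemma B.1(3) bounds $H_0$. Therefore
$$
\mathrm{KL}(\hat\pi_K\|\pi)\le\Lambda(T)^{-5/4}\mathrm{KL}(\gamma\|\pi)+1.1\,(\psi_K+1.025\,\ell\beta)+\frac{C_0\ell}\lambda\epsilon_\lambda .
$$
With choice (a), the middle term is at most $3.5\,\ell pL_s^2h$. With choice (b), it is at most $28\,\ell pL_sh$, because $\ell\ge4$. This proves (4).

Finally, (2) implies $h\le\sqrt5/(96L_sL_p)\le1/(42L_sL_p)$. Convexity of the exponential gives $\Lambda(T)\ge e^{2\nu T}$, and $\ell\le4\nu^{-1/4}$. Hence
$$
\Lambda(T)^{-5/4}\le e^{-\frac94\nu T},\qquad 35\,\ell\le\frac{140}{\sqrt\nu}\le64\sqrt{5/\nu},\qquad\frac{C_0\ell}\lambda\le\nu\ell\le\frac{20}3,
$$
and (3) follows. ∎

**Remark D.1.** Step $k$ uses the score error only at times $t_k$ and $t_{k+1}$, and it needs only $\lambda\ge C_0/\nu_{T-t_{k+1}}$. So the order of the exponential moment may vary with time, as in Yang and Wibisono (2022).

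## E Additional Details

### E.1 Proof of Proposition C.1(b)

Here $L_s\ge10$, so $\eta\le\eta L_p\le1/200$. Define
$$
\Psi_k=\mathbb E\max_{w\in\mathbb R^p}\Big\{u_k(\hat a_k)-u_k(\hat a_k-w)-\frac{1+\eta}{2\eta}|w|^2\Big\},\qquad\psi_k=4\min\{\Psi_k,\,2p\eta L_s\}.
$$
The expression in braces is strongly concave in $w$ and vanishes at $w=0$. So $\Psi_k\ge0$, and the maximizer is unique and grows at most linearly in $\hat a_k$. By (6), $\Psi_{k+1}\le0.51\,\eta\|s(Y)\|^2$.

By Lemma C.2, it suffices to show
$$
G^2\le\frac{\psi_{k+1}-\psi_k}\eta+\frac J{10}+10\,p\eta L_s+C\mathcal E^2. \tag{12}
$$
Put $M^2=J+2p\min\{L_s,L_p\}$. Apply Lemma B.2 to $s$ if $L_p\le L_s$, and to $S$ otherwise. Together with (8), this gives
$$
\|s(Y)\|,\ \|S(Y)\|\le M+2\mathcal E. \tag{13}
$$

**Case 1: $\Psi_{k+1}\ge2p\eta L_s$.** Then $\psi_{k+1}\ge\psi_k$, and (13) gives
$$3.9\,pL_s\le\|s(Y)\|^2\le1.2(J+2pL_s)+24\mathcal E^2.$$
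Hence $1.5\,p\eta L_s^2\le0.06J+1.2\mathcal E^2$, and (12) follows from (11).

**Case 2: $\Psi_{k+1}<2p\eta L_s$.** Then $\psi_{k+1}-\psi_k\ge4(\Psi_{k+1}-\Psi_k)$.

*Step 1: the score error at a shifted point.* Let $Y''=\tau(Y)$, where $\tau(y)=y-\eta S(y)$. The choice $w=\eta S(Y)$ shows
$$
\mathbb E[u(Y)-u(Y'')]\le\Psi_{k+1}+\tfrac{\eta(1+\eta)}2\|S(Y)\|^2. \tag{14}
$$
Let $f=\lambda|S-s|^2\circ\tau+u\circ\tau-u$. Since $|\tau(y)-\tau(y')|\ge(1-\eta L_s)|y-y'|$, a change of variables gives
$$\mathbb E_{\mu_{k+1}}e^f\le(1-\eta L_s)^{-p}e^{\epsilon_\lambda}.$$
By (F1),
$$
\lambda\|(S-s)(Y'')\|^2\le H_{k+1}+\epsilon_\lambda+2p\eta L_s+\mathbb E[u(Y)-u(Y'')].
$$
Put $\bar{\mathcal E}^2=\mathcal E^2+(J+p\eta L_s)/\lambda$. By (13), (14) and the case hypothesis, $\|(S-s)(Y'')\|\le C\bar{\mathcal E}$. Consequently
$$
D:=\|s(Y'')-S(Y)\|\le\eta L_sM+C\bar{\mathcal E}. \tag{15}
$$

*Step 2: the increase of $\Psi_k$.* Write the maximizer in $\Psi_k$ as $w=e^{-h}\eta\xi$, where $\xi$ is a function of $X$. The convolution formula preceding (7) gives
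$$
\frac{\mu_k(X-e^{-h}\eta\xi)}{\mu_k(X)}=\mathbb E_X\frac{\mu_{k+1}(Y'-\eta\xi)}{\mu_{k+1}(Y')}.
$$
By Jensen's inequality and $1+\eta=e^{2h}$,
$$
\Psi_k\le\mathbb E\big[u(Y')-u(Y'-\eta\xi)-\tfrac\eta2|\xi|^2\big].
$$
Put $d=Y'-Y$, $\zeta=\xi-S(Y)$ and $d'=d-\eta\zeta$, so that $Y'-\eta\xi=Y''+d'$. Two uses of (6) and an expansion of the square give
$$
\begin{aligned}
u(Y')&\le u(Y)+\langle s(Y'),d\rangle+\tfrac{L_p}2|d|^2,\\
-u(Y'-\eta\xi)&\le-u(Y'')-\langle s(Y''),d'\rangle+\tfrac{L_p}2|d'|^2,\\
-\tfrac\eta2|\xi|^2&=-\tfrac\eta2|S(Y)|^2-\langle S(Y),d-d'\rangle-\tfrac\eta2|\zeta|^2.
\end{aligned}
$$
Add these, take expectations, and use (14). With $\Delta=s(Y')-S(Y)$ as before,
$$
\tfrac\eta2\|\zeta\|^2\le\Psi_{k+1}-\Psi_k+\tfrac{\eta^2}2\|S(Y)\|^2+\|\Delta\|\,\|d\|+D\|d'\|+\tfrac{L_p}2\big(\|d\|^2+\|d'\|^2\big). \tag{16}
$$

*Step 3: solving for $G$.* Since $\xi$ is a function of $X$, we have $V\le\|\zeta\|$. Lemma C.3 then gives $G\le g:=\frac{16}{15}(\|\zeta\|+r)$. It follows that
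$$
\|d\|\le\eta g,\qquad\|d'\|\le2\eta g,\qquad\|\Delta\|\le\mathcal E+\tfrac g{20},\qquad\tfrac12\|\zeta\|^2\ge\tfrac7{16}g^2-gr.
$$
Divide (16) by $\eta$, and put $q=r+\mathcal E+2D$. Since $\frac7{16}-\frac1{20}-\frac1{80}=\frac38$,
$$
\tfrac38g^2\le\frac{\Psi_{k+1}-\Psi_k}\eta+\tfrac\eta2\|S(Y)\|^2+gq.
$$
By (13) and (15), $q\le2.025\,\eta L_sM+C\bar{\mathcal E}$. Using $gq\le g^2/8+2q^2$ and $8\cdot2.025^2<33$, we obtain
$$
G^2\le\frac{\psi_{k+1}-\psi_k}\eta+(3\eta+33\eta^2L_s^2)M^2+C\bar{\mathcal E}^2.
$$
The bounds $\eta\le1/200$ and $\eta L_sL_p\le1/20$ give
$$3\eta M^2\le0.015J+6\,p\eta L_s,\qquad33\eta^2L_s^2M^2\le0.0825J+3.3\,p\eta L_s.$$
For $C_0$ large enough, $C\bar{\mathcal E}^2\le C\mathcal E^2+0.0025(J+p\eta L_s)$. This proves (12). ∎

### E.2 Proof of Proposition 3.1, Cases 2 and 3

Take $\pi=\mathcal N(m,1/\nu)$, so that $\bar\pi_t=\mathcal N(e^{-t}m,1/\nu_t)$, with $\nu_t=\nu e^{2t}/\Lambda(t)$ for any $\nu>0$. If the score error has law $\mathcal N(b,\sigma^2)$ and $2\lambda\sigma^2<1$, its contribution to $\epsilon_\lambda$ is
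$$
-\tfrac12\log(1-2\lambda\sigma^2)+\frac{\lambda b^2}{1-2\lambda\sigma^2}.
$$
In both examples below, $b=O(h|m|)$, and $2\lambda\sigma^2$ stays bounded away from $1$ for small $h$. Thus $\epsilon_\lambda=O(1+h^2m^2)$.

Moreover, $\hat\pi_K$ is Gaussian with mean $y_Km$, where $y_K$ and the variance do not depend on $m$. Condition (2) holds for small $h$, independently of $m$. Divide (3) by $\nu m^2/2$ and let $m\to\infty$. If (3) were true, we would get
$$
(1-y_K)^2\le e^{-\frac94\nu T}+O(h^2). \tag{17}
$$

*Case 2.* Take $K=1$ and $\hat S_0(a)=-\frac\nu2(a-m)$. At forward time $t\le h$, the error has $b=\frac\nu2(1-e^{-t})m$ and $\sigma^2=(\nu_t-\nu/2)^2/\nu_t$. So $2\lambda\sigma^2\to\lambda\nu/2<1$ as $h\to0$. Here $y_1=\nu(e^h-1)$, and (17) reads
$$1-2\nu h\le1-\tfrac94\nu h+O(h^2).$$
This is false for small $h$.

*Case 3.* Fix $T$ and take the exact scores $\hat S_k=\nabla\log\tilde\pi_{t_k}$, with $L_s=L_p=\nu$. Then $b=O(h|m|)$ and $\sigma^2=O(h^2)$. As $h\to0$, the recursion for the mean converges to
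$$y'=y-2\nu_{T-t}(y-e^{t-T}),\qquad y(0)=0.$$
Since $2\nu_t=(\log\Lambda)'$, its solution satisfies $1-y(T)=1/\Lambda(T)\ge e^{-2T}/\nu$. So (17) would imply $\nu^{-2}e^{-4T}\le e^{-9\nu T/4}$. This is false for $\nu>16/9$ and large $T$. ∎
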